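\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\underline{\alpha}}
\newcommand{\hi}{\overline{\alpha}}
\newcommand{\norm}[1]{\|#1\|_1}
\newcommand{\AK}{\mathbb{A}_K}
\newcommand{\KK}{\mathcal{K}_\tau}
\newcommand{\St}{\mathbb{S}^d}
\newcommand{\reg}{\mathbf{regret}}
\newcommand{\GPCS}{\texttt{GPC-Simplex}}
\newcommand{\Alg}{\texttt{Seeded-GPC}}
\DeclareMathOperator{\sign}{sign}

\title{Online Control in Population Dynamics Requires Randomness}
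\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller acting on a population decides which intervention to apply and what fraction of the population receives it. In the online model of Golowich, Hazan, Lu, Rohatgi and Sun, both are learned by a deterministic algorithm, for which $\tilde O(\sqrt T)$ regret is claimed. We show that no deterministic algorithm has this guarantee. Whenever the treated fraction ranges over a nontrivial interval, deterministic controllers suffer linear regret, even on noiseless, rapidly mixing systems with five states.

We then determine what it takes to restore the guarantee. With $d$ states, comparators of mixing time $\tau$, and a freely chosen fraction, the minimax regret of controllers that use $b$ random bits is $\tilde\Theta(\sqrt{d\tau T}+T/2^b)$. With unlimited randomness, against an adversary that sees the controls after a lag of $D$ rounds, it is $\tilde\Theta(\sqrt{d\tau T}+T\min\{1,\tau/D\})$. One polynomial-time algorithm attains both rates.
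\end{abstract}

\section{Introduction}

Consider a health authority that runs a weekly vaccination campaign. The population is a distribution $x_t$ over $d$ categories, such as freshly vaccinated, partly protected and susceptible. Each week the authority treats a fraction of the population, and everyone else follows a Markov chain $A$. \citet{golowich} model this by the \emph{simplex linear dynamical system} (simplex LDS)
\begin{equation}\label{eq:dyn}
x_{t+1}=F_t(x_t,u_t):=(1-\gamma_t)\big[(1-\norm{u_t})Ax_t+Bu_t\big]+\gamma_tw_t .
\end{equation}
Here $u_t\ge0$ is the control, and its \emph{strength} $\norm{u_t}\in[\lo,\hi]$ is the treated fraction. An adversary chooses the perturbations $(\gamma_t,w_t)$ and convex costs $c_t$. The controller competes with the linear policies that mix within $\tau$ steps.

The main theorem of \citet[Theorem 7]{golowich} states that a deterministic algorithm, \GPCS, has regret $\tilde O(\tau^{7/2}\sqrt{dT})$ for every interval $[\lo,\hi]$. They deduce the same bound against adaptive adversaries. We ask what the best possible guarantee in this model is.

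\paragraph{The role of the control strength.}
In a standard LDS with known dynamics and convex costs, randomization is useless. An average of trajectories is a trajectory, so by Jensen's inequality a controller may as well play its expected control. The same holds for \eqref{eq:dyn} at a fixed strength. But \eqref{eq:dyn} contains the product $\norm{u_t}Ax_t$, so an average of trajectories of different strengths need not be a trajectory. No deterministic algorithm can get around this.

\begin{theorem}[Informal statement of Theorem~\ref{thm:three}(a)]
There is a noiseless simplex LDS with three states, in which every linear policy of fixed strength mixes in two steps, such that every deterministic controller has regret at least $T/4-2$ on some sequence of linear costs.
\end{theorem}

Thus Theorem 7 of \citet{golowich} is false as stated. Its proof treats the surrogate losses as convex, and they need not be convex in the strength (Section~\ref{sec:case}). This objection does not apply when $\lo=\hi$, which is the setting of their experiments.

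\subsection{Our Results}

For simplicity, take $[\lo,\hi]=[0,1]$ here.

\paragraph{How much randomness is needed.}
Our main result is the trade-off between regret and random bits.

\begin{theorem}[Informal version of Corollary~\ref{cor:main}]
Against oblivious adversaries, the minimax regret of controllers that use $b$ random bits is $\tilde\Theta(\sqrt{d\tau T}+T/2^b)$.
\end{theorem}

So $\frac12\log_2(T/d\tau)\pm O(\log\log T)$ bits are necessary and sufficient for the optimal rate. Equivalently, a deterministic authority that splits the population into $2^b$ equal, isolated cohorts, and pays their average cost, needs about $\sqrt{T/d\tau}$ cohorts. Our algorithm restores the guarantee of \citet{golowich} in expectation against oblivious adversaries, with $\tau^{1/2}$ in place of $\tau^{7/2}$.

\paragraph{How long it must stay secret.}
Randomness helps only while the adversary cannot see its effects.

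\begin{theorem}[Informal version of Corollary~\ref{cor:main}]
Against adversaries that see each control $D$ rounds after it is played, the minimax regret of randomized controllers is $\tilde\Theta(\sqrt{d\tau T}+T\min\{1,\tau/D\})$.
\end{theorem}

\paragraph{General intervals.}
For every $\lo$, $\hi$ and $\tau\geq3$, we find the optimal long-run regret per round of deterministic controllers up to a universal constant. It is positive exactly when $\lo<\hi$. The same rate is optimal for randomized controllers against adaptive adversaries.

\subsection{Related work}

\paragraph{Online non-stochastic control.}
Disturbance-action policies are due to \citet{agarwal}. We use the simplex version of \citet{golowich}, along with their observation that a mixing comparator forces the system to forget its past. \citet{lu} treat partial observations at a fixed strength, so our linear lower bounds do not affect their results. For standard LDSs, \citet{xu} tracks an average of simulated trajectories and obtains guarantees against adaptive adversaries. Our Lemma~\ref{lem:track} follows that tracking argument, with an additional covariance term that our lower bounds show to be unavoidable. Holding random signs fixed over blocks, as in Theorem~\ref{thm:lower}(c), is a standard way to prove lower bounds with memory \citep{kumar}.

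\paragraph{Randomization in online learning.}
The argument that defeats a deterministic predictor by simulating it goes back to \citet{cover}. For experts with switching costs, randomized algorithms have $O(\sqrt T)$ regret against oblivious adversaries \citep{kalai,geulen}, while adaptive adversaries force linear regret \citep[see][]{altschuler}. Such algorithms have been run over mixing policies by \citet{abbasi}. In those problems the decisions are discrete. Here the control set and the costs are convex, and we must show that the dynamics make intermediate decisions expensive. Our algorithm rounds a distribution along a tree, as in tree-based resampling for particle filters \citep{crisan}, and adds hysteresis to keep the rounding stable over time.

\section{Definitions and setup}

\paragraph{Notation.}
We write $\Delta^d$ for the probability simplex, $\St$ for the $d\times d$ column-stochastic matrices, and $e_i$ for the standard basis vectors. We set $\sign(0)=1$. The letters $c,C$ denote positive universal constants that may change between uses. The notation $\tilde O,\tilde\Theta$ hides universal constants and powers of $\log T$. Unless stated otherwise, $d\ge2$ and $\tau\ge3$ are integers.

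\subsection{Dynamical systems}

\begin{definition}[Simplex LDS; \citealp{golowich}]
The controller knows $A,B\in\St$, $x_1\in\Delta^d$, $T$, $\tau$, and the control set $\mathcal I=\{u\in\mathbb R^d_{\ge0}:\lo\le\norm u\le\hi\}$, where $0\le\lo\le\hi\le1$. In round $t$ it plays $u_t\in\mathcal I$ and pays $c_t(x_t,u_t)$. The state follows \eqref{eq:dyn} with $\gamma_t\in[0,1]$ and $w_t\in\Delta^d$. The controller then observes $c_t$, $\gamma_t$ and $x_{t+1}$, and hence $\gamma_tw_t$. Each $c_t$ is convex and $1$-Lipschitz for the norm $\norm x+\norm u$.
\end{definition}

Such a cost extends to a convex $1$-Lipschitz function on $\mathbb R^{2d}$, so it has subgradients with entries in $[-1,1]$. Running times assume real arithmetic and an oracle for values and such subgradients.

\paragraph{Controllers and adversaries.}
A controller \emph{uses $b$ random bits} if it runs one of $2^b$ deterministic controllers, selected by a uniformly random \emph{seed}. An adversary has \emph{lag $D$} if it chooses $(c_t,\gamma_t,w_t)$ as a function of $u_1,\dots,u_{t-D}$. Lag $1$ gives the usual \emph{adaptive} adversary, and lag $T$ gives the \emph{oblivious} one. The adversary knows the algorithm but not its random choices.

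\subsection{Comparator class and scale parameters}

A linear policy of strength $a$ plays $u=Kx$, where $K=aQ$ and $Q\in\St$. Its closed-loop matrix is $\AK=(1-a)A+BK$. As in \citet{golowich}, the class $\KK$ consists of the policies with $a\in[\lo,\hi]$ such that $\AK$ has a unique stationary distribution $p_K$ and $\norm{\AK^\tau p-p_K}\le1/4$ for all $p\in\Delta^d$. We assume $\KK\neq\emptyset$ and define
\[
\reg=\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{K\in\KK}\sum_{t=1}^Tc_t(x_t(K),u_t(K)),
\]
where $K$ is run from $x_1$ on the realized perturbations. Our bounds involve three quantities:
\[
m=\frac1{\lo+1/\tau},\qquad s=\min\{1,m\hi\},\qquad\omega=\min\{1,m(\hi-\lo)\}.
\]
The system remembers a control for about $m\in[3/4,\tau]$ rounds. Controls can move the state by about $s$, and the choice of strength can move it by about $\omega$. If $\lo=0$ and $\hi\ge1/\tau$, then $m=\tau$ and $s=\omega=1$.

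\section{Online Algorithm and Theoretical Guarantees}

\paragraph{Algorithm description.}
\Alg{} (Algorithm~\ref{alg}) simulates one \emph{expert} for each strength on a fine grid, and keeps exponential weights $\mu_t$ over the experts. It must represent $\mu_t$ with only $N=2^b$ seeds. Giving each seed a single expert from a grid of size $n$ would lose about $1/n+n/N$ per round, which is at least $N^{-1/2}$. Instead, each seed plays an \emph{average} of experts. The error of an average is proportional to the spread of its strengths, and we arrange that the mean spread is $\tilde O(1/N)$.

For $X\in\St$, let $\chi(X)=\frac12\max_{i,j}\norm{Xe_i-Xe_j}$. This is the $\ell_1$ operator norm of $X$ on vectors whose entries sum to zero. Put $h=2\lceil\log_2T\rceil$ and
\[
a_0=\min\Big\{a\ge\lo:(1-a)^\tau\chi(A^\tau)\le\tfrac58\Big\},\qquad
\Lambda=\ln\frac{\hi+1/\tau}{a_0+1/\tau}.
\]
Lemma~\ref{lem:memory} shows that $a_0\le\hi$. For $0\le j<2^h$, expert $j$ has the strength $a_j$ given by
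\[
a_j+1/\tau=(a_0+1/\tau)\exp(j\Lambda2^{-h}).
\]

\paragraph{Parametrization of policies.}
Set $\gamma_0=1$ and $w_0=x_1$. Let $\lambda_{t,i}=\gamma_{t-i}\prod_{l=1}^{i-1}(1-\gamma_{t-l})$ for $1\le i\le t$, and $\lambda_{t,i}=0$ for $i>t$, so that $\sum_i\lambda_{t,i}=1$. With $H=\tau\lceil\log_2T\rceil+1$, define
\[
\bar w_{t,i}=\lambda_{t,i}w_{t-i},\quad r_i=i\quad(1\le i<H),\qquad\quad
\bar w_{t,H}=\sum_{i\ge H}\lambda_{t,i}w_{t-i},\quad r_H=1 .
\]
At strength $a$, a parameter $M\in(\St)^H$ prescribes the control $u_t(M)=a\sum_{i}M^{[i]}\bar w_{t,i}$. Let $\ell_t(M)$ be the cost in round $t$ if $M$ is used from the start. Since $a$ is fixed, the state is affine in $M$ and $\ell_t$ is convex.

The expert of strength $a$ plays $u_t(M_t)$ in its own simulated copy of the system. The columns of $M_1$ are uniform. Each column of $M_t^{[i]}$ is updated by exponential weights on the corresponding block of a subgradient of $\ell_t$ at $M_t$, with learning rate $\eta_0r_i$, where $\eta_0=\sqrt{d/(HT)}$. We write $(x_t^j,u_t^j)$ for the state and control of expert $j$.

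\paragraph{Allocation of seeds.}
Place the experts, in order, at the leaves of a complete binary tree of depth $h$. Write $|v|$ for the depth of a node $v$, and $\mu_t^v$ for $\mu_t$ conditioned on the leaves below $v$. We define integer counts $n_t(v)$ for $|v|\le b$ from the top down. The root has count $N$. For a child $v'$ of $v$, set $n_0(v')=0$ and
\begin{equation}\label{eq:round}
\hat n_t(v')=n_t(v)\,\mu_t^v(v'),\qquad
n_t(v')=\text{the integer in }[\hat n_t(v')-2,\ \hat n_t(v')]\text{ closest to }n_{t-1}(v').
\end{equation}
This integer lies between $n_{t-1}(v')$ and $\lfloor\hat n_t(v')\rfloor$, so it is nonnegative. Writing $v',v''$ for the children of $v$, let
\begin{equation}\label{eq:pi}
\pi_t^v=\begin{cases}
n_t(v)\mu_t^v-n_t(v')\mu_t^{v'}-n_t(v'')\mu_t^{v''}&\text{if }|v|<b,\\
n_t(v)\mu_t^v&\text{if }|v|=b.
\end{cases}
\end{equation}
Since $n_t(v)\mu_t^v=\hat n_t(v')\mu_t^{v'}+\hat n_t(v'')\mu_t^{v''}$, each $\pi_t^v$ is a nonnegative measure of integer mass, and its mass is at most $4$ if $|v|<b$. The sum of all the $\pi_t^v$ telescopes to $N\mu_t$.

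We put $\norm{\pi_t^v}$ seeds at node $v$, moving as few seeds as possible from the previous round and breaking ties by a fixed rule. A seed $k$ at node $v$ receives the distribution $\nu_t^k=\pi_t^v/\norm{\pi_t^v}$. Hence
\begin{equation}\label{eq:average}
\frac1N\sum_{k=1}^N\nu_t^k=\mu_t .
\end{equation}

\begin{algorithm}[t]
\caption{\Alg}\label{alg}
\begin{algorithmic}[1]
\Require $A,B,x_1,\mathcal I,\tau,T$, number of bits $b$, epoch length $D$.
\State Let $\mu_1$ be uniform over the experts, and set $\eta=1/\sqrt{\tau T}$.
\For{$t=1,\dots,T$}
\State If $D$ divides $t-1$, start an epoch by drawing a fresh uniform seed $k\in\{1,\dots,2^b\}$.
\State Allocate all seeds using \eqref{eq:round} and \eqref{eq:pi}.
\State Play $u_t=\sum_j\nu_t^k(j)\,u_t^j$.
\State Observe $c_t$, $\gamma_t$ and $\gamma_tw_t$, and advance every expert.
\State Set $\mu_{t+1}(j)\propto\mu_t(j)\exp(-\eta\,c_t(x_t^j,u_t^j))$.
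\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Main guarantee.}
With $D=T$, the algorithm uses $b$ random bits in total. The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $T\ge d\tau$, $0\le b\le\log_2T$ and $1\le D\le T$. Algorithm~\ref{alg} runs in time $\mathrm{poly}(d,T)$, and against every adversary of lag $D$ it satisfies
\[
\E[\reg]\le\tilde O\big(\sqrt{d\tau T}\big)+CsT\Big(\frac{\omega\,(1+b\log\tau)}{2^b}+\frac mD\Big).
\]
\end{theorem}

\paragraph{Lower bounds.}
There is a lower bound for each of the three terms. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every $d\ge5$, $\tau\ge3$ and $0\le\lo\le\hi\le1$, there are $A,B,x_1$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every controller that uses $b$ random bits, some oblivious adversary with $\gamma_t\equiv0$ forces $\E[\reg]\ge cs\omega T/2^b-Cm$.
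\item If $D=1$ or $\lo\le1/2$, then some adversary of lag $D$ with $\gamma_t\equiv0$ forces $\reg\ge csT\min\{\omega,m/D\}-Cm$ on every run of every controller.
\item If $\lo\le1/\tau\le\hi$, $d\ge6$ and $T\ge Cd\tau$, then for every controller some oblivious adversary forces $\E[\reg]\ge c\sqrt{d\tau T}$.
\end{enumerate}
The costs depend only on the state. The bounds hold even if the controller knows the perturbations in advance and may use any strength in $[0,1]$.
\end{theorem}

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $d\ge5$ and $T\ge d\tau$. For every interval $[\lo,\hi]$, the minimax regret of deterministic controllers lies between $cs\omega T-C\tau$ and $Cs\omega T+\tilde O(\sqrt{d\tau T})$. So does that of randomized controllers against adaptive adversaries.
\item Let $\lo=0$, $\hi\ge1/\tau$, $d\ge6$ and $T\ge Cd\tau$. The minimax expected regret is
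\begin{align*}
&\tilde\Theta\big(\sqrt{d\tau T}+T/2^b\big)&&\text{with $b$ random bits, against oblivious adversaries;}\\
&\tilde\Theta\big(\sqrt{d\tau T}+T\min\{1,\tau/D\}\big)&&\text{with unlimited randomness, against lag $D$.}
\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), Algorithm~\ref{alg} with $b=0$ and $D=T$ is deterministic, so its bound holds on every sequence, however that sequence was chosen. The lower bounds are Theorem~\ref{thm:lower}(a) with $b=0$ and (b) with $D=1$.

For (ii), run the algorithm with $\min\{b,\lfloor\log_2T\rfloor\}$ bits and one epoch, or with $\lfloor\log_2T\rfloor$ bits and epochs of length $D$. Note also that regret never exceeds $4T$. For the lower bounds, Theorem~\ref{thm:lower}(c) gives regret at least $c\sqrt{d\tau T}\ge c\tau$, which absorbs the term $-Cm$ in (a) and (b).
\end{proof}

\section{A Case Study}\label{sec:case}

We return to the vaccination campaign, where the obstruction can be checked by hand.

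\paragraph{A model of waning immunity.}
Let $d=3$, $[\lo,\hi]=[0,1]$, $\gamma_t\equiv0$ and $x_1=e_1$. Immunity wanes according to $Ae_1=e_2$ and $Ae_2=Ae_3=e_3$. Treatment renews it: $Be_i=e_1$ for all $i$. After two steps from any state, a policy of strength $a$ is at $(a,\,a(1-a),\,(1-a)^2)$. So every such policy lies in $\KK$ for all $\tau\ge2$.

\begin{theorem}\label{thm:three}
In this system the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every deterministic controller has regret at least $T/4-2$ on some sequence of linear costs.
\item Suppose the randomness of a controller is a discrete seed, not necessarily uniform, whose Shannon entropy is at most $b$ bits. Then some oblivious adversary forces $\E[\reg]\ge T/16^{b+2}-5$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $q_t=x_t(1)$. Then $q_{t+1}=\norm{u_t}$ and $x_{t+1}(2)=q_t(1-q_{t+1})$. Since $\sum_{t<T}q_tq_{t+1}\le\sum_{t\le T}q_t^2$, every trajectory satisfies
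\begin{equation}\label{eq:parabola}
\sum_{t=1}^Tx_t(2)\ge\sum_{t=1}^Tq_t(1-q_t)-1 .
\end{equation}

(a) The value $q_t$ is determined by $c_1,\dots,c_{t-1}$. We may therefore define, recursively and before play,
\[
c_t(x)=x(2)+\tfrac12\sign(q_t-\tfrac12)\,\big(x(1)-\tfrac12\big).
\]
We have $q(1-q)+\frac12|q-\frac12|\ge\frac14$ on $[0,1]$, so by \eqref{eq:parabola} the controller pays at least $T/4-1$. From round $3$ on, the policies of strengths $1$ and $0$ are at $e_1$ and $e_3$, and $c_t(e_1)+c_t(e_3)=0$. In the first two rounds they pay $3/2$ together. Hence one of them pays at most $3/4$ in total.

(b) Call a seed \emph{heavy} if its probability is at least $4^{-b}$. There are $N\le4^b$ heavy seeds. By Markov's inequality for $\log_2(1/\Pr[\text{seed}])$, they have total probability at least $1/2$. Cut $[0,1]$ into $n=8N$ equal cells. For each heavy seed, take a cell containing its value of $q_t$, and let $J_t$ be the set of endpoints of these cells. Thus $|J_t|\le2N$.

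Let $f_t$ be the piecewise linear function with $f_t(a)=a^2+n^{-2}\mathbf 1[a\in J_t]$ at the grid points. Its second differences are nonnegative and its slopes lie in $[0,2]$. Hence
\[
c_t(x)=x(2)-x(1)+f_t(x(1))
\]
is convex and $1$-Lipschitz. As in (a), these costs can be fixed before play.

By \eqref{eq:parabola}, each seed pays at least $\sum_t(f_t(q_t)-q_t^2)-1$. Every term of this sum is nonnegative, and is at least $n^{-2}$ for a heavy seed. So the expected cost is at least $T/(2n^2)-1$. A policy whose strength $a$ is a grid point pays at most $4$ in the first two rounds, and $n^{-2}\mathbf 1[a\in J_t]$ in round $t\ge3$. On average over the grid, its total is at most $4+T/(4n^2)$. The expected regret is therefore at least $T/(256N^2)-5$.
\end{proof}

\paragraph{Where the earlier analysis fails.}
In this system, take the fixed cost $x(1)/4+x(2)$. The surrogate losses of \GPCS{} depend only on the strength $a$ of its parameter. They equal $1/4$ in round $1$, then $1-3a/4$ in round $2$, and afterwards $a/4+a(1-a)$, which is strictly concave. The algorithm follows the regularized leader on linearized losses, and its regularizer is minimized at strength $3/4$. All three losses are nonincreasing on $[3/4,1]$, so by induction its strength never drops below $3/4$. It pays at least $3/16$ in every round, while the policy $K=0$ pays $5/4$ in total.

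\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2013)]{abbasi}
Y.~Abbasi-Yadkori, P.~Bartlett, V.~Kanade, Y.~Seldin and C.~Szepesv\'ari. Online learning in Markov decision processes with adversarially chosen transition probability distributions. \emph{NeurIPS}, 2013.

\bibitem[Agarwal et~al.(2019)]{agarwal}
N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade and K.~Singh. Online control with adversarial disturbances. \emph{ICML}, 2019.

\bibitem[Altschuler and Talwar(2018)]{altschuler}
J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. \emph{COLT}, 2018.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cover(1965)]{cover}
T.~Cover. Behavior of sequential predictors of binary sequences. \emph{Fourth Prague Conference on Information Theory}, 1965.

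\bibitem[Crisan and Lyons(2002)]{crisan}
D.~Crisan and T.~Lyons. Minimal entropy approximations and optimal algorithms. \emph{Monte Carlo Methods and Applications}, 2002.

\bibitem[Geulen et~al.(2010)]{geulen}
S.~Geulen, B.~V\"ocking and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.

\bibitem[Golowich et~al.(2024)]{golowich}
N.~Golowich, E.~Hazan, Z.~Lu, D.~Rohatgi and Y.~J.~Sun. Online control in population dynamics. \emph{NeurIPS}, 2024. Numbering follows arXiv:2406.01799.

\bibitem[Hofbauer and Sigmund(1998)]{hofbauer}
J.~Hofbauer and K.~Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

\bibitem[Kalai and Vempala(2005)]{kalai}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 2005.

\bibitem[Kumar et~al.(2023)]{kumar}
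R.~Kumar, S.~Dean and R.~Kleinberg. Online convex optimization with unbounded memory. \emph{NeurIPS}, 2023.

\bibitem[Lu et~al.(2025)]{lu}
Z.~Lu, Y.~J.~Sun and Z.~Zhang. Population dynamics control with partial observations. arXiv:2502.14079, 2025.

\bibitem[Xu(2026)]{xu}
Y.~Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Overview.}
The regret decomposes as
\[
\boxed{\text{regret of the best expert}}+\boxed{\text{regret of }\mu_t\text{ against the experts}}+\boxed{\text{tracking error}}\,.
\]
Lemma~\ref{lem:expert} bounds the first term, and Fact~\ref{fact:ew} the second. Lemma~\ref{lem:track} bounds the third by the spread of the strengths that a seed averages and the movement of that seed. Lemma~\ref{lem:alloc} bounds the movement.

\subsection{Preliminaries}

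\begin{fact}[Exponential weights]\label{fact:ew}
Let $p_1$ be uniform on $n$ items and $p_{t+1}(i)\propto p_t(i)e^{-\eta g_t(i)}$, where the entries of $g_t$ lie in an interval of length $R_t$. Then for every distribution $p$,
\[
\sum_t\langle g_t,p_t-p\rangle\le\frac{\ln n}\eta+\frac\eta8\sum_tR_t^2,
\qquad\text{and}\qquad\norm{p_{t+1}-p_t}\le\eta R_t .
\]
\end{fact}

The first bound is Theorem 2.2 of \citet{cbl}, with Hoeffding's lemma applied to the range $R_t$ in round $t$. The second holds because the derivative of the update with respect to $\eta$ has $\ell_1$ norm at most $R_t$.

Define $\kappa_n(a)=(1-a)^n\chi(A^n)$ for $n\ge0$. This sequence is submultiplicative and bounded by $1$.

\begin{lemma}[Memory]\label{lem:memory}
Every $K\in\KK$ has strength at least $a_0$. For $a\in[a_0,1]$,
\[
\sum_{n\ge0}\kappa_n(a)\le\min\{1/a,3\tau\}\le\frac4{a+1/\tau}\le4m .
\]
\end{lemma}

\begin{proof}
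Let $K\in\KK$ have strength $a$, and put $r=(1-a)^\tau$. Mixing gives $\chi(\AK^\tau)\le1/4$. Expanding the power gives $\AK^\tau=rA^\tau+(1-r)X$ for some $X\in\St$. Hence $r\chi(A^\tau)\le\min\{r,\frac14+1-r\}\le\frac58$, so $a\ge a_0$. For the second claim, sum the bound $\kappa_n(a)\le\min\{(1-a)^n,(5/8)^{\lfloor n/\tau\rfloor}\}$.
\end{proof}

\begin{lemma}\label{lem:defect}
Let $(x_t,u_t)$ be a trajectory with $\norm{u_l}\ge a\ge a_0$ for $t_0\le l<t$. Let $(\hat x_l)$ be any sequence in $\Delta^d$, and put $\psi_l=\hat x_{l+1}-F_l(\hat x_l,u_l)$. Then
\[
\norm{x_t-\hat x_t}\le\kappa_{t-t_0}(a)\norm{x_{t_0}-\hat x_{t_0}}+\sum_{l=t_0}^{t-1}\kappa_{t-1-l}(a)\norm{\psi_l}.
\]
\end{lemma}

\begin{proof}
Unroll $x_{l+1}-\hat x_{l+1}=(1-\gamma_l)(1-\norm{u_l})A(x_l-\hat x_l)-\psi_l$. The entries of $x_l-\hat x_l$ and of $\psi_l$ sum to zero.
\end{proof}

If $(\hat x_l)$ is itself a trajectory, with controls $\hat u_l$, then $\norm{\psi_l}\le2\norm{u_l-\hat u_l}\le4\hi$. The factor $2$ can be dropped when the two strengths agree. In particular,
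\begin{equation}\label{eq:diam}
\text{any two trajectories from $x_1$ with strengths in $[a_0,\hi]$ stay within }\min\{2,16m\hi\}\le16s .
\end{equation}

\subsection{The fixed-strength experts}

\begin{lemma}\label{lem:expert}
For every $K\in\KK$, some expert has total cost at most that of $K$ plus $\tilde O(\sqrt{d\tau T})$.
\end{lemma}

\begin{proof}
Write $K=a^\star Q$. The grid has mesh at most $(\hi+1/\tau)\Lambda2^{-h}\le\frac43\ln(1+\tau)/T^2\le1/T$. By Lemma~\ref{lem:memory}, some expert has a strength $a$ with $|a-a^\star|\le1/T$. We analyze that expert.

\emph{Approximation.} We have $u_t(K)=a^\star\sum_i\lambda_{t,i}Q\AK^{i-1}w_{t-i}$. Set $M_\star^{[i]}=Q\AK^{i-1}$ for $i\le H$. Since $\chi(\AK^{H-1})\le T^{-2}$, we have $\norm{\AK^{i-1}w-\AK^{H-1}w}\le2T^{-2}$ for all $i\ge H$ and $w\in\Delta^d$. So $\norm{u_t(M_\star)-u_t(K)}=O(1/T)$. By Lemmas~\ref{lem:memory} and~\ref{lem:defect}, $\sum_t\ell_t(M_\star)$ exceeds the cost of $K$ by $O(\tau)$.

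\emph{Sensitivity.} Let $\phi_0=a$ and $\phi_n=a\kappa_{n-1}(a)$ for $n\ge1$. Lemma~\ref{lem:memory} and the inequality $(n+1)\kappa_n\le\sum_{l=0}^n\kappa_l\kappa_{n-l}$ give
\[
\sum_n\phi_n\le2,\qquad\sum_nn\phi_n\le a\Big(\sum_n\kappa_n(a)\Big)^2\le3\tau .
\]
By Lemma~\ref{lem:defect}, two parameter sequences $(M_l)$ and $(M'_l)$ produce costs in round $t$ that differ by at most
\begin{equation}\label{eq:sens}
\sum_{n=0}^{t-1}\phi_n\sum_{i,j}\bar w_{t-n,i}(j)\,\norm{(M_{t-n}-M'_{t-n})^{[i]}e_j}.
\end{equation}
Put $G_t^{ij}=\sum_{n<t}\phi_n\bar w_{t-n,i}(j)$. Since $\sum_{i,j}\bar w_{t,i}(j)=1$, we have $\sum_{i,j}G_t^{ij}\le2$. Applying \eqref{eq:sens} to the linearized cost shows that the subgradient block for column $j$ of $M^{[i]}$ has its entries in an interval of length $2G_t^{ij}$.

We claim that $\norm{\bar w_{t,i}}$ sums to at most $1$ over any $r_i$ consecutive rounds. This is clear for $i=H$. For $i<H$, mark each time $l\ge0$ independently with probability $\gamma_l$. Then $\lambda_{t,i}$ is the probability that the last mark before $t$ is at $t-i$, and these events are disjoint for $i$ consecutive values of $t$. The claim implies that for every interval $I$ of $n$ rounds,
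\begin{equation}\label{eq:window}
r_i\sum_{t\in I}G_t^{ij}\le2r_i\lceil n/r_i\rceil\le2(n+H).
\end{equation}

\emph{Learning.} Apply Fact~\ref{fact:ew} to every column, and use convexity and \eqref{eq:window} with $n=1$:
\[
\sum_t\big(\ell_t(M_t)-\ell_t(M_\star)\big)
\le\sum_{i,j}\Big(\frac{\ln d}{\eta_0r_i}+\frac{\eta_0r_i}2\sum_t(G_t^{ij})^2\Big)
\le\frac{d(2+\ln H)\ln d}{\eta_0}+O(\eta_0HT).
\]

\emph{Memory mismatch.} By Fact~\ref{fact:ew} and \eqref{eq:window}, each column moves by at most $4\eta_0(n+H)$ in $n$ rounds. By \eqref{eq:sens}, the expert's cost in round $t$ differs from $\ell_t(M_t)$ by at most $\sum_n4\eta_0\phi_n(n+H)=O(\eta_0H)$.

With $\eta_0=\sqrt{d/(HT)}$ and $T\ge d\tau$, the three contributions sum to $\tilde O(\sqrt{d\tau T})$.
\end{proof}

\subsection{Stability of the allocation}

For a sequence $f=(f_t)_{t=1}^T$ of numbers or vectors, write $V(f)=\sum_{t<T}\norm{f_{t+1}-f_t}$.

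\begin{lemma}\label{lem:alloc}
The total number of moves of seeds between nodes, plus $\sum_kV(\nu^k)$, is at most $C(b+1)^2N(\eta T+1)$.
\end{lemma}

\begin{proof}
Each $\mu_t^v$ follows exponential weights on costs of range at most $4$, so $\norm{\mu_{t+1}^v-\mu_t^v}\le4\eta$.

Fix a node other than the root, and omit it from the notation. Let $y_t=\hat n_t-n_t-1\in[-1,1]$ and $y'=\hat n_{t+1}-n_t-1$. Rule \eqref{eq:round} obtains $y_{t+1}$ from $y'$ by the smallest integer shift that lands in $[-1,1]$. This shift does not cross zero, so
\[
|n_{t+1}-n_t|+|y_{t+1}|=|y'|\le|y_t|+|\hat n_{t+1}-\hat n_t| .
\]
Summing over $t$ gives $V(n)\le V(\hat n)+1$.

For the children $v',v''$ of $v$, the definition of $\hat n$ gives
\[
V(\hat n(v'))+V(\hat n(v''))\le V(n(v))+4\eta\sum_tn_t(v).
\]
The counts at any one depth sum to at most $N$. So $V_l:=\sum_{|v|=l}V(n(v))$ satisfies $V_0=0$ and $V_l\le V_{l-1}+4\eta NT+2^l$. Hence $V_l\le bN(4\eta T+1)$ for all $l\le b$. Moreover $\sum_{|v|=l}V(n(v)\mu^v)\le V_l+4\eta NT$. Each term $n(v)\mu^v$ appears at most twice in \eqref{eq:pi}, so
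\[
\sum_vV(\pi^v)\le2(b+1)^2N(4\eta T+1).
\]

Finally, suppose the measure at a node changes from $\pi$ to $\pi'$. At most $\norm{\pi-\pi'}$ seeds leave the node, and the distribution of each changes by at most $2$. If any seeds stay, their distributions change in total by at most
\[
\norm\pi\,\Big\|\frac\pi{\norm\pi}-\frac{\pi'}{\norm{\pi'}}\Big\|_1\le2\norm{\pi-\pi'} .
\]
Summing over nodes and rounds proves the lemma.
\end{proof}

\subsection{Bounding the tracking error}

\begin{lemma}\label{lem:track}
Suppose that throughout an interval $I$ of rounds the controller uses seed $k$, and that this seed stays at node $v$. Then
\[
\sum_{t\in I}c_t(x_t,u_t)\le\sum_{t\in I}\sum_j\nu_t^k(j)\,c_t(x_t^j,u_t^j)
+Cs|I|\min\{1,\Lambda2^{-|v|}\}
+Csm\Big(1+\sum_{t,t+1\in I}\norm{\nu_{t+1}^k-\nu_t^k}\Big).
\]
\end{lemma}

\begin{proof}
Drop the index $k$, and let $\hat x_t=\sum_j\nu_t(j)x_t^j$. By the Lipschitz property and Jensen's inequality,
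\[
c_t(x_t,u_t)\le\sum_j\nu_t(j)c_t(x_t^j,u_t^j)+\norm{x_t-\hat x_t}.
\]
By \eqref{eq:diam}, $\norm{x_t-\hat x_t}\le16s$ in every round. This proves the lemma if $\Lambda2^{-|v|}\ge1$.

Otherwise, let $a^-$ and $a^+$ be the smallest and largest strengths below $v$. Averaging \eqref{eq:dyn} over the experts gives
\[
\hat x_{t+1}-F_t(\hat x_t,u_t)=\sum_j\big(\nu_{t+1}(j)-\nu_t(j)\big)x_{t+1}^j
-(1-\gamma_t)A\sum_j\nu_t(j)\big(a_j-\norm{u_t}\big)(x_t^j-\hat x_t).
\]
The last sum is the covariance between strength and state. By \eqref{eq:diam}, the right side has norm at most $16s(\norm{\nu_{t+1}-\nu_t}+a^+-a^-)$. Apply Lemmas~\ref{lem:memory} and~\ref{lem:defect} with $a=a^-$ and $t_0=\min I$:
\[
\sum_{t\in I}\norm{x_t-\hat x_t}\le\frac{64s}{a^-+1/\tau}\Big(1+\sum_{t,t+1\in I}\norm{\nu_{t+1}-\nu_t}+|I|(a^+-a^-)\Big).
\]
To finish, note that $1/(a^-+1/\tau)\le m$ and
\[
\frac{a^+-a^-}{a^-+1/\tau}\le\exp(\Lambda2^{-|v|})-1\le2\Lambda2^{-|v|}.\qedhere
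\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix an epoch and a seed $k$. Cut the epoch at the moves of $k$, and let $U_k$ be the sum of the right sides in Lemma~\ref{lem:track} over the resulting intervals. If $k$ is drawn, the cost of the epoch is at most $U_k$.

The vector $(U_1,\dots,U_N)$ is a function of the adversary's choices up to the end of the epoch. Since the lag is $D$, those choices depend only on controls played before the epoch. So the vector is independent of the seed drawn, and the expected cost of the epoch is at most $\E[\frac1N\sum_kU_k]$.

Next, $\Lambda\le\ln(1+m(\hi-\lo))$, which gives $\min\{1,\Lambda\}\le\omega$ and $\Lambda\le\omega\ln(1+\tau)$. In each round, at most $4\cdot2^l$ seeds lie at depth $l$, for every $l\le b$. Hence the sum of $\min\{1,\Lambda2^{-|v|}\}$ over the seeds is at most $4\omega+4b\Lambda$.

Summing over epochs, and using \eqref{eq:average} and Lemma~\ref{lem:alloc}, we obtain
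\begin{align*}
\E\sum_tc_t(x_t,u_t)\le{}&\E\sum_{t,j}\mu_t(j)c_t(x_t^j,u_t^j)+\frac{Cs\omega(1+b\log\tau)T}N\\
&+Csm\Big(\lceil T/D\rceil+(b+1)^2(\eta T+1)\Big).
\end{align*}
The last term is at most $CsmT/D+\tilde O(\sqrt{\tau T})$. On every run, Fact~\ref{fact:ew} shows that $\sum_{t,j}\mu_t(j)c_t(x_t^j,u_t^j)$ exceeds the cost of the best expert by at most $h/\eta+2\eta T=\tilde O(\sqrt{\tau T})$. Lemma~\ref{lem:expert} now gives the regret bound. There are $O(T^2)$ experts and tree nodes, and each is updated in polynomial time. \qed

\section{Proof of Lower Bounds}\label{app:lower}

The system has two parallel chains. One comparator feeds the first chain at strength $a_1$, and another feeds the second at strength $a_2<a_1$. A convex penalty vanishes on the segment between their stationary states. But any control depletes both chains at the same rate, while holding a point inside the segment would need two different rates. So a controller that pays little penalty drifts toward one end of the segment, much as a population with two fitness levels does under replicator dynamics \citep{hofbauer}. It is then in the position of a learner who must choose one of two experts and pay for switching. The notation $a_1,a_2,h_t$ below is local to this appendix.

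\subsection{The construction}

Let $\rho=\min\{1,8/m\}$, so that $\frac3{4m}\le\rho\le\frac8m$. The states are $y_1,z_1,y_2,z_2$, a sink $\bot$, and $d-5$ \emph{labels}. Under $A$ the sink is absorbing. Every other state stays put with probability $1-\rho$, and otherwise moves along
\[
y_j\to z_j\to\bot,\qquad\text{label}\to\bot .
\]
The matrix $B$ fixes $y_1$ and $y_2$ and sends every other state to $\bot$. Let $x_1=e_\bot$. Either $\rho=1$ or $\rho\tau\ge8$. Since $\tau\ge3$, in both cases
\begin{equation}\label{eq:bin}
\Pr[\mathrm{Bin}(\tau,\rho)\le2]\le1/8 .
\end{equation}
Indeed, in the second case this probability is at most $4(1-\rho/2)^\tau\le4e^{-4}$. Define
\[
g_j(x)=(Ax)(z_j)=(1-\rho)x(z_j)+\rho x(y_j).
\]
We use the system in two ways.

\paragraph{The noiseless instance, for parts (a) and (b).}
Assume $\omega>0$, since otherwise zero costs suffice. Let $\gamma_t\equiv0$ and
\[
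\delta=\frac\omega{8m},\qquad a_1=\lo+2\delta,\qquad a_2=\lo+\delta,\qquad\beta_j=1-a_j .
\]
Then $s/(8m)\le a_j\le\min\{\hi,\rho\}$, $\beta_1\ge\frac34(1-\lo)$ and $\delta/\rho\ge\omega/64$.

Let $K_j$ be the linear policy that always plays $a_je_{y_j}$. On vectors that sum to zero, its closed-loop matrix acts as $\beta_jA$. By \eqref{eq:bin}, $A^\tau p$ has mass at least $7/8$ on $\bot$ for every $p\in\Delta^d$, so $K_j\in\KK$. Its stationary state $\bar x^j$ is supported on $\{y_j,z_j,\bot\}$, and
\[
\bar x^j(y_j)=\frac{a_j}{1-\beta_j(1-\rho)},\qquad
\bar g_j:=g_j(\bar x^j)=\frac{\rho\,\bar x^j(y_j)}{1-\beta_j(1-\rho)},\qquad
\bar x^j(z_j)=\beta_j\bar g_j .
\]
The denominators are at most $2\rho$, so $\bar g_j\ge a_j/(4\rho)\ge cs$. Also,
\begin{equation}\label{eq:transient}
\sum_t\norm{x_t(K_j)-\bar x^j}\le2\sum_{n\ge0}\Pr[\mathrm{Bin}(n,\rho)\le2]=6/\rho .
\end{equation}

\paragraph{The labelled instance, for part (c).}
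Here $m\in[\tau/2,\tau]$ and $s\ge1/2$. Let $\gamma_t\equiv\gamma=\rho/8$, and let each $w_t$ be a point mass on a label. Put $a=1/\tau$ and $\beta_1=\beta_2=\beta=(1-\gamma)(1-a)$. Then $\beta\ge1/2$ and $1-\beta\le\rho$.

For a map $\varphi$ from labels to $\{1,2\}$, let $K_\varphi e_i=ae_{y_{\varphi(i)}}$ if $i$ is a label, and $K_\varphi e_i=ae_\bot$ otherwise. The closed-loop chain leaves each state other than $\bot$ with probability at least $\rho$, and is absorbed after at most three moves. So $K_\varphi\in\KK$ by \eqref{eq:bin}.

While $w_t=e_i$, the distance from $x_t(K_\varphi)$ to the fixed point $\bar x$ of the dynamics shrinks by a factor of at most $1-\gamma$ per round. With $j=\varphi(i)$, this point is supported on $\{i,y_j,z_j,\bot\}$, and
\[
\bar x(i)=\frac\gamma{1-\beta(1-\rho)},\qquad
\bar x(y_j)=\frac{(1-\gamma)a\,\bar x(i)}{1-\beta(1-\rho)},\qquad
\bar g_j:=g_j(\bar x)=\frac{\rho\,\bar x(y_j)}{1-\beta(1-\rho)} .
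\]
Again $\bar x(z_j)=\beta\bar g_j$. The value $\bar g_j$ does not depend on $i$ or $\varphi$, and $\bar g_j\ge c\ge cs$ because $a/\rho\ge1/16$.

\paragraph{The costs.}
In both instances, define
\[
P_j(x)=\frac{g_j(x)}{\bar g_j},\qquad
\xi_j(x)=\frac{x(z_j)}{\bar g_j}-\beta_jP_j(x),\qquad
\Pi(x)=|P_1(x)+P_2(x)-1|+\frac{|\xi_1(x)|+|\xi_2(x)|}\rho .
\]
At each fixed point above, $\Pi=0$. Moreover $P_1=1$ if that point uses the first chain, and $P_1=0$ if it uses the second. The linear function
\[
\bar g_j\xi_j(x)=(1-\beta_j(1-\rho))\,x(z_j)-\beta_j\rho\,x(y_j)
\]
has coefficients of size at most $2\rho$. So $\Pi$ and $P_1$ are $O(1/s)$-Lipschitz. For a small universal constant $c_0$, the costs
\begin{equation}\label{eq:cost}
c_t(x)=c_0s\big[\Pi(x)+\theta\sigma_t(P_1(x)-p^\star)\big],\qquad\theta,p^\star\in[0,1],\quad\sigma_t\in\{\pm1\},
\end{equation}
are therefore convex and $1$-Lipschitz.

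\subsection{Hedging and switching are both expensive}

\begin{lemma}\label{lem:rigid}
In either instance, there is a function $q:\Delta^d\to[0,1]$ with the following property. Take any trajectory with strengths in $[0,1]$. Put $q_t=q(x_t)$ and $W=1/\rho+\sum_{t=1}^T\Pi(x_t)$. Then
\begin{enumerate}[label=(\roman*)]
\item $\sum_{t\le T}|q_t-P_1(x_t)|\le W$;
\item $(\beta_2-\beta_1)\sum_{t\le T}\min\{q_t,1-q_t\}\le30\rho W$;
\item $\beta_1\sum_{t<T}|q_{t+1}-q_t|\le30\rho W$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both instances $1-\rho\le\beta_1\le\beta_2\le1$. Neither controls nor perturbations put mass on $z_j$. Hence $x_{t+1}(z_j)=\zeta_tg_j(x_t)$, where $\zeta_t=(1-\gamma_t)(1-\norm{u_t})\in[0,1]$ is the same for both chains. Equivalently,
\begin{equation}\label{eq:common}
\beta_jP_j(x_{t+1})=\zeta_tP_j(x_t)-\xi_j(x_{t+1}),\qquad j=1,2 .
\end{equation}
Let $S_t=P_1(x_t)+P_2(x_t)$, and let $p_t=P_1(x_t)/S_t$, with $p_t=0$ if $S_t=0$. Define
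\[
h_t=\min\{1,2S_t\},\qquad q_t=h_tp_t,\qquad E_t=|\xi_1(x_t)|+|\xi_2(x_t)| .
\]
By the definition of $W$, we have $\sum_tE_t\le\rho W$ and $1\le\rho W$, and at most $2W$ rounds have $h_t<1$. Claim (i) follows from $|q_t-P_1(x_t)|=p_t|h_t-S_t|\le|S_t-1|$.

\emph{The variation of $h$.} Adding the two equations \eqref{eq:common} gives $\beta_1S_{t+1}\le S_t+E_{t+1}$, so $\beta_1(S_{t+1}-S_t)\le\rho S_t+E_{t+1}$. The sequence $h$ can rise only when $h_t<1$, and in that case $\beta_1(h_{t+1}-h_t)\le\rho+2E_{t+1}$. So $\beta_1$ times its total rise is at most $4\rho W$. Since $h_t\in[0,1]$,
\begin{equation}\label{eq:h}
\beta_1\sum_{t<T}|h_{t+1}-h_t|\le8\rho W+1\le9\rho W .
\end{equation}

\emph{The drift of $q$.} Multiply the first equation in \eqref{eq:common} by $1-p_t$ and the second by $p_t$, and subtract. The terms containing $\zeta_t$ cancel, which leaves
\[
S_{t+1}\,\big|\beta_1(p_{t+1}-p_t)-(\beta_2-\beta_1)p_t(1-p_{t+1})\big|\le E_{t+1}.
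\]
Now $h_{t+1}\le2S_{t+1}$ and $q_{t+1}-q_t=h_{t+1}(p_{t+1}-p_t)+p_t(h_{t+1}-h_t)$. Together with \eqref{eq:h}, this gives
\begin{equation}\label{eq:drift}
\beta_1(q_{t+1}-q_t)=(\beta_2-\beta_1)f_t+\varepsilon_t,\qquad
f_t:=h_{t+1}p_t(1-p_{t+1})\ge0,\qquad\sum_{t<T}|\varepsilon_t|\le11\rho W .
\end{equation}
The left side telescopes, so $(\beta_2-\beta_1)\sum_{t<T}f_t\le12\rho W$. Taking absolute values in \eqref{eq:drift} then proves (iii).

For (ii), note that $q_t(1-q_{t+1})\le f_t+\mathbf 1[h_{t+1}<1]$ and
\[
\min\{q_t,1-q_t\}\le q_t(1-q_{t+1})+(1-q_t)q_{t+1}=2q_t(1-q_{t+1})+q_{t+1}-q_t .
\]
Therefore $\sum_{t\le T}\min\{q_t,1-q_t\}\le2\sum_{t<T}f_t+4W+\frac32$. Multiply by $\beta_2-\beta_1\le\rho$ and use $W\ge1$.
\end{proof}

By claim (i), every trajectory satisfies, for the costs \eqref{eq:cost},
\begin{equation}\label{eq:master}
\frac1{c_0s}\sum_tc_t(x_t)\ge(1-\theta)W-\frac1\rho+\theta\sum_t\sigma_t(q_t-p^\star).
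\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

In the noiseless instance, $p^\star c_t(\bar x^1)+(1-p^\star)c_t(\bar x^2)=0$ for every $t$. By \eqref{eq:transient}, one of $K_1,K_2$ has total cost at most $6/\rho=O(m)$, whatever the signs $\sigma_t$ are. For (a) and (b) it therefore suffices to bound the cost of the controller from below.

\paragraph{Part (a).}
Let $N=2^b$, $p^\star=1/(2N)$ and $\theta=(1+30\rho/\delta)^{-1}\ge c\omega$. Expectations are over the seed. The costs $c_1,\dots,c_{t-1}$ determine $q_t$ for every seed, so the recursion
\[
\sigma_t=\sign(\E q_t-p^\star)
\]
defines a fixed sequence of costs.

If we round $q_t$ to the nearer of $0$ and $1$ for every seed, its mean becomes a multiple of $1/N$. Every such multiple is at distance at least $1/(2N)$ from $p^\star$. Hence
\[
\E[\sigma_t(q_t-p^\star)]=|\E q_t-p^\star|\ge\frac1{2N}-\E\min\{q_t,1-q_t\}.
\]
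Insert this in \eqref{eq:master} and apply Lemma~\ref{lem:rigid}(ii) with $\beta_2-\beta_1=\delta$. By the choice of $\theta$, the terms containing $W$ cancel. We are left with
\[
\E\sum_tc_t(x_t)\ge c_0s\Big(\frac{\theta T}{2N}-\frac1\rho\Big)\ge\frac{cs\omega T}{2^b}-Cm .
\]

\paragraph{Part (b).}
Let $p^\star=1/2$ and $t'=\max\{1,t-D+1\}$. The controls $u_1,\dots,u_{t-D}$ determine $x_{t'}$, so an adversary of lag $D$ can choose $\sigma_t=\sign(q_{t'}-\frac12)$. Then
\[
\sigma_t(q_t-\tfrac12)\ge|q_t-\tfrac12|-2|q_t-q_{t'}|=\tfrac12-\min\{q_t,1-q_t\}-2|q_t-q_{t'}| .
\]
Also $\sum_t|q_t-q_{t'}|\le(D-1)\sum_{t<T}|q_{t+1}-q_t|$. Choose
\[
\theta=\Big(1+\frac{30\rho}\delta+\frac{60(D-1)\rho}{\beta_1}\Big)^{-1}.
\]
Either $D=1$ or $\beta_1\ge3/8$, so $\theta\ge c\min\{\omega,m/D\}$. By \eqref{eq:master} and Lemma~\ref{lem:rigid}(ii) and (iii), every run costs at least $c_0s(\theta T/2-1/\rho)$, as required.

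\paragraph{Part (c).}
Use the labelled instance, which has $n=d-5\ge d/6$ labels. Form $n$ phases, each consisting of $J=\lfloor T/(n\tau)\rfloor$ blocks of $\tau$ rounds. Give any remaining rounds zero cost, and apply Lemma~\ref{lem:rigid} to the first $nJ\tau$ rounds. In phase $i$, let $w_t=e_i$. Draw one independent uniform sign for each block, and use it as $\sigma_t$ throughout that block. Let $p^\star=1/2$ and $\theta=(1+60\tau\rho)^{-1}\ge c$.

Let $t'$ be the first round of the block containing $t$. Then $q_{t'}$ is independent of $\sigma_t$. By Lemma~\ref{lem:rigid}(iii) and $\beta\ge1/2$,
\[
\E\sum_t\sigma_t(q_t-\tfrac12)\ge-\E\sum_t|q_t-q_{t'}|\ge-60\tau\rho\,\E W .
\]
By \eqref{eq:master}, the expected cost of the controller is at least $-C\tau$.

Let $Z_i$ be the sum of the $J$ signs in phase $i$. Over that phase, the two possible fixed points cost $\pm c_0s\theta\tau Z_i/2$. Choose $\varphi(i)$ to select the cheaper one. The approach to the fixed point adds at most $2/\gamma=O(\tau)$ per phase. Khintchine's inequality gives $\E|Z_i|\ge\sqrt{J/2}$, so
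\[
\E[\reg]\ge cn\tau\sqrt J-Cn\tau .
\]
This is $\Omega(\sqrt{d\tau T})$ once $T/(d\tau)$ exceeds a large enough constant. Some fixed choice of the signs gives at least this expected regret. \qed

\section{Discussion}

Three gaps remain. We have not optimized logarithmic factors, including the factor $1+b\log\tau$ in Theorem~\ref{thm:upper}. The term $\sqrt{d\tau T}$ is shown to be optimal only when $\lo\le1/\tau\le\hi$. Finally, the matching bounds concern fair random bits. For biased seeds of entropy $b$, Theorems~\ref{thm:upper} and~\ref{thm:three}(b) show that entropy $\Theta(\log T)$ is necessary and sufficient for $\tilde O(\sqrt T)$ regret when $[\lo,\hi]=[0,1]$ and $d\ge3$ and $\tau$ are fixed. They leave the coefficient of $T$ between about $16^{-b}$ and $2^{-b}$.

\end{document}
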